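\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title[Limit moments of Wishart type products]
{A short proof of the limit moment formulas\\ for Wishart type products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formulas of Lenczewski and Sa{\l}apata for the
limit moments of $BB^*$, where $B$ is a product of $p$ consecutive off-diagonal
blocks of Hermitian random matrices. As in their work, the matrices are uniformly
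bounded, asymptotically free, and asymptotically free from deterministic diagonal
matrices. The first asymptotic dimension is assumed positive, which cannot be
avoided under these hypotheses. The method is to expand a mixed moment at its
first letter. This yields a recurrence which is satisfied both by the sum over
{\it colored labeled noncrossing partitions} and by its {\it Gaussianization}.
For blocks of distinct matrices, the same expansion yields a telescoping product
of power series, and hence the formula with {\it generalized multivariate
Fuss-Narayana polynomials}.
\end{abstract}
\maketitle

\section{Introduction}

Singular values of products of large random matrices are closely tied to the
enumeration of noncrossing partitions. For independent rectangular Gaussian
factors, the generating function of the limit moments satisfies a polynomial
equation (see, for instance, \cite{BJLNS}), and the moments themselves are the
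{\it multivariate Fuss-Narayana polynomials} of \cite{L,LS13}.

Lenczewski and Sa{\l}apata \cite{LS} went beyond the Gaussian case. They considered
{\it Wishart type products} $BB^*$ with
$$
B=X_1X_2\ldots X_p,
$$
where $X_j$ is the $(j,j+1)$ block of a Hermitian random matrix $Y(u_j)$.
The matrices $Y(u)$ are uniformly bounded, asymptotically free, and asymptotically
free from deterministic diagonal matrices. Their main result describes the limit
moments $m_k$ of $BB^*$ through the free cumulants of the limit laws of the $Y(u)$
and the asymptotic dimensions $d_1,\ldots,d_{p+1}$ of the blocks, where $d_1>0$.
It has three forms. For arbitrary labels $u_1,\ldots,u_p$, the moment $m_k$ is a
weighted sum over noncrossing partitions adapted to a word
\cite[Theorem 3.1]{LS}. It is also a weighted sum over noncrossing pair partitions,
which is called {\it Gaussianization} \cite[Theorem 4.1]{LS}. For pairwise distinct
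labels, $d_1m_k$ is an explicit linear combination of {\it generalized multivariate
Fuss-Narayana polynomials} \cite[Theorem 5.1]{LS}.

Each form is proved in \cite{LS} by a different method. The first rests on the
realization of blocks as operators on the matricially free Fock space, developed in
\cite{L}. The second is deduced from the first by a case analysis, which shows that
the standard bijection $\NC(N)\cong\NC^2(2N)$ and its inverse preserve adaptedness.
For the third, the limit law is factored into free multiplicative convolutions,
using freeness in compressed spaces. Each factor is then found from a two-parameter
enumeration of partitions, and the factors are reassembled with $S$-transforms.
The Fock space could be replaced by the formula of Nica and Speicher for
alternating moments \cite[Theorem 14.4]{NS}, after translating adaptedness into a
condition on the Kreweras complement. That shortcut, however, leaves the second and
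third arguments as they are.

In this paper we derive all three forms from one elementary identity, the expansion
of a moment according to the block of its first letter. For the first two, we allow
arbitrary words in the blocks. The identity then becomes a recurrence, and each of
the two sums is seen to satisfy it by looking at the block containing $1$. For the
third, we split $B$ in front of its $j$th factor and attach a power series $F_j$ to
this splitting. With $g=d_1\sum_{k\geq1}m_kz^k$, we find
$$
F_1=g+d_1,\qquad F_{j+1}=(g+d_{j+1})\,T_j(g)\,F_j,\qquad zF_{p+1}=g,
$$
where the series $T_j$ depends only on the even free cumulants associated with
$Y(u_j)$. These relations telescope to an equation ready for Lagrange inversion.
Thus we need no Fock space, no Kreweras complement, no bijection between classes of
partitions and no freeness of compressed variables. The proofs use only the basic
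properties of free cumulants and the Lagrange formula. Multiplicativity of the
$S$-transform is quoted once, in Remark 5.1, to match our notation with that of
\cite{LS}.

The expansion at the first letter is the standard recursive form of Speicher's
moment-cumulant formula \cite{Sp94,NS}. The closest precedent for our use of it is
the proof of multiplicativity of the $S$-transform by Rao and Speicher \cite{RS}
(see also \cite{Sp22}). From there we take the idea of expanding the series with
coefficients $\varphi(a(ba)^k)$ along with the moment series. For a single
rectangular or $R$-diagonal element, related equations appear in the work of
Benaych-Georges \cite{BG}, in that of Boedihardjo and Dykema
\cite[Section 4]{BD}, and in \cite[Lemma 5.1]{LS}. What we add is to expand in one
Hermitian variable while it sits inside the whole product, between two orthogonal
corners of the algebra. This accounts for compression and multiplication in one step.

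Section 2 fixes the setting and establishes the recurrence. Sections 3, 4 and 5
prove the three formulas, with the theorems numbered as in \cite{LS}. Section 6
illustrates them. We do not repeat the applications to particular laws and to two
dependent blocks given in \cite[Sections 6 and 7]{LS}.

Throughout, $[N]=\{1,\ldots,N\}$, the number $p\in\mathbb N$ is fixed, and all power
series are formal.

\section{Operators and words}

Let $\tau=\frac1n\mathbb E\circ{\rm Tr}$, and let $I_n=D_1+\ldots+D_{p+1}$ be a
decomposition of the unit matrix into deterministic diagonal projections of ranks
$n_1,\ldots,n_{p+1}$. We suppose that the {\it asymptotic dimensions}
$d_j=\lim_{n\to\infty}n_j/n$ exist and that $d_1>0$. The first partial trace is
$$
\tau_1(A)=\frac{n}{n_1}\,\tau(D_1AD_1).
$$
Let $\mathcal Y=\{Y(u):u\in\mathcal U\}$ be independent Hermitian $n\times n$ random
matrices satisfying the hypotheses of \cite{LS}:
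\begin{enumerate}
\item[(A1)] the matrices $Y(u)$ are asymptotically free with respect to $\tau$,
\item[(A2)] the family $\mathcal Y$ is asymptotically free from deterministic
diagonal matrices with respect to $\tau$,
\item[(A3)] almost surely, the norms $\|Y(u)\|$ obey a uniform bound.
\end{enumerate}
Given {\it labels} $u_1,\ldots,u_p\in\mathcal U$, not necessarily distinct, we put
$$
X_j=D_jY(u_j)D_{j+1},\qquad B=X_1\ldots X_p,\qquad
m_k=\lim_{n\to\infty}\tau_1((BB^*)^k).
$$

\begin{Remark}
The condition $d_1>0$ is implicit in \cite{LS} and cannot be dropped. Indeed, let
$p=1$ and $n_1=o(n)$, and replace each $Y(u)$ by $D_2Y(u)D_2$. No limit under $\tau$
changes, so (A1)--(A3) still hold, but now $B=0$. The formulas below would instead
make $m_1$ equal to the variance of the limit law of $Y(u_1)$. The other asymptotic
dimensions are allowed to vanish.
\end{Remark}

By (A1) and (A2), the matrices $Y(u)$ and $D_j$ converge jointly in moments to
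elements $y(u)$ and $e_j$ of a unital algebra $\mathcal A$ with a normalized trace
$\varphi$, where
$$
e_ie_j=\delta_{i,j}e_j,\qquad \varphi(e_j)=d_j.
$$
Moreover, since freeness is associative, each $y(u)$ is free from the unital algebra
$\mathcal B_u$ generated by all $e_j$ and all $y(v)$ with $v\neq u$. We write
$r_m(u)$ for the $m$th free cumulant of $y(u)$. Since $\varphi$ is a trace,
\begin{equation}\label{corner}
\varphi(e_i\,x\,e_j)=0\qquad\text{for } x\in\mathcal A \text{ and } i\neq j.
\end{equation}

Recall that the free cumulants $\kappa_m$ are defined by the moment-cumulant formula
$$
\varphi(x_1\ldots x_N)=\sum_{\pi\in\NC(N)}\;\prod_{\{s_1<\ldots<s_m\}\in\pi}
\kappa_m(x_{s_1},\ldots,x_{s_m}),
$$
where $\NC(N)$ is the set of noncrossing partitions of $[N]$. A cumulant whose
arguments come from two free subalgebras vanishes if both subalgebras are
represented \cite[Theorem 11.16]{NS}. The following consequence is standard.

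\begin{Lemma}\label{first}
Let $y=y(u)$ and $q_1,\ldots,q_N\in\mathcal B_u$. Then
$$
\varphi(yq_1\,yq_2\ldots yq_N)=\sum_{m=1}^N r_m(u)
\sum_{1=s_1<\ldots<s_m\leq N}\;
\prod_{i=1}^m\varphi(q_{s_i}\,y\,q_{s_i+1}\ldots y\,q_{s_{i+1}-1}),
$$
where $s_{m+1}=N+1$.
\end{Lemma}

\begin{proof}
Apply the moment-cumulant formula to the $2N$ factors. In a nonzero term, the block
of the first $y$ consists of copies of $y$ only, say those numbered
$s_1,\ldots,s_m$, and it contributes $r_m(u)$. The other blocks form arbitrary
noncrossing partitions of the $m$ {\it gaps} which follow these copies. Summation
over the partitions of a gap gives the moment of that gap.
\end{proof}

Let us introduce a class of products which is closed under taking gaps.

\begin{Definition}
A {\it word} of length $N\geq0$ is a sequence
$$
w=(c_0,v_1,c_1,\ldots,v_N,c_N)
$$
of {\it colors} $c_s\in[p+1]$ and labels $v_s\in\mathcal U$. The {\it leg}
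$s\in[N]$ has label $v_s$ and stands between the colors $c_{s-1}$ and $c_s$.
We call $w$ {\it closed} if $c_0=c_N$, and we write
$$
\varphi(w)=\varphi\big(e_{c_0}\,y(v_1)\,e_{c_1}\ldots y(v_N)\,e_{c_N}\big).
$$
The {\it dimension weight} of a set of legs $V=\{s_1<\ldots<s_m\}$ is
$$
d(V)=d_{c_{s_1}}\ldots d_{c_{s_{m-1}}}.
$$
The set $V$ is a {\it cut} if $s_1=1$ and all its legs have the same label. The gaps
of a cut are the words
$$
w_i=(c_{s_i},v_{s_i+1},\ldots,c_{s_{i+1}-1}),\qquad i\in[m],\quad s_{m+1}=N+1.
$$
\end{Definition}

The matrix $BB^*$ corresponds to the word $W$ with colors
$1,2,\ldots,p+1,\ldots,2,1$ and labels $u_1,\ldots,u_p,u_p,\ldots,u_1$. In \cite{LS}
it is written as the list of its legs, $W=12\ldots pp^*\ldots2^*1^*$. Joining $k$
copies of $W$ at the color $1$ gives a word $W^k$ of length $2pk$. The limit $m_k$
exists and equals $d_1^{-1}\varphi(W^k)$.

\begin{Proposition}\label{rec}
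Let $M$ be a function on words which equals $1$ on words of length zero, vanishes on
words that are not closed, and satisfies
\begin{equation}\label{R}
M(w)=\sum_{{\rm cuts}\;V}r_{|V|}(v_1)\,d(V)\,M(w_1)\ldots M(w_{|V|})
\end{equation}
for closed words of positive length. Then $\varphi(w)=d_{c_0}M(w)$ for every word
$w$. In particular, $m_k=M(W^k)$.
\end{Proposition}

\begin{proof}
We use induction on the length, the case $N=0$ being clear. If $w$ is not closed,
both sides vanish by \eqref{corner}. If $w$ is closed, traciality lets us drop the
initial factor $e_{c_0}$. Lemma \ref{first} with $u=v_1$ and the inductive hypothesis
then give
$$
\varphi(w)=\sum_{{\rm cuts}\;V}r_m(v_1)\prod_{i=1}^m\varphi(w_i)
=\sum_{{\rm cuts}\;V}r_m(v_1)\,d(V)\,d_{c_{s_m}}\prod_{i=1}^mM(w_i),
$$
where $m=|V|$. In a nonzero term $w_m$ is closed, so $c_{s_m}=c_N=c_0$.
\end{proof}

\section{Combinatorics of limit moments}

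A block $V'$ of a noncrossing partition is an {\it inner block} of $V$ if it lies
strictly between $\min V$ and $\max V$. The {\it depth} of $V'$ is one plus the number
of blocks of which it is an inner block. The intervals spanned by the blocks of depth
one follow one another and cover the whole set.

\begin{Definition}
A partition $\pi\in\NC(N)$ is {\it adapted} to a word $w$ of length $N$ if, for each
block $V$, all legs of $V$ have the same label $u_V$ and
$$
c_{\min V-1}=c_{\max V}.
$$
We denote the set of such partitions by $\NC(w)$.
\end{Definition}

For $w=W^k$, this is the definition in \cite[Section 3, (b), (h), (i)]{LS}: the
brackets placed at the first and last legs of a block must have the same color on
their outer sides. Our $d(V)$ is the weight defined there in (c) and (d).

\begin{Theorem}
Assume {\rm (A1)--(A3)} and $d_1>0$. For any labels $u_1,\ldots,u_p$ and any
$k\in\mathbb N$,
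$$
m_k=\sum_{\pi\in\NC(W^k)}\;\prod_{V\in\pi}d(V)\,r_{|V|}(u_V).
$$
\end{Theorem}

\begin{proof}
Let $M(w)$ be the same sum taken over $\NC(w)$. We check the hypotheses of
Proposition \ref{rec}. For $N=0$, the empty partition gives $M(w)=1$. If $w$ has an
adapted partition, the color conditions on its consecutive blocks of depth one give
$c_0=c_N$. Hence $M$ vanishes on words that are not closed.

Let $w$ be closed and $N\geq1$. In a partition adapted to $w$, the block containing
$1$ is a cut $V=\{s_1<\ldots<s_m\}$, and the other blocks form partitions adapted to
$w_1,\ldots,w_m$. Conversely, any cut together with any partitions adapted to its gaps
is a partition adapted to $w$. Indeed, the only condition left to check is
$c_0=c_{s_m}$, and it holds because $w$ and $w_m$ are both closed. The weight is a
product over blocks, so \eqref{R} follows.
\end{proof}

\section{Gaussianization}

Let $w$ be a word of length $N$. Split each leg $s$ into two {\it halves}, $2s-1$ and
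$2s$. Both halves keep the label $v_s$. The left half $2s-1$ gets the color $c_{s-1}$,
and the right half $2s$ gets the color $c_s$.

\begin{Definition}
Let $\NC^2(w)$ be the set of noncrossing pair partitions of $[2N]$ in which each pair
$E$ joins two halves of the same label $u_E$ and the same color $c_E$. Let $\iota(E)$
be the number of {\it nearest inner blocks} of $E$, that is, of its inner blocks whose
depth exceeds that of $E$ by one. Put
$$
\wt(E)=\begin{cases}
r_{\iota(E)+1}(u_E)&\text{if the depth of $E$ is odd},\\
d_{c_E}&\text{if the depth of $E$ is even}.
\end{cases}
$$
\end{Definition}

Every pair of a noncrossing pair partition encloses an even number of points, so its
ends have opposite parities.

\begin{Remark}
In \cite{LS}, the halves of the legs of $W$ are listed as
$$
W_0=1\,22^*\,44^*\ldots(2p)(2p)^*\ldots44^*\,22^*\,1^*.
$$
The letters $1,1^*$ stand for our color $1$, and $2j,(2j)^*$ for our color $j+1$.
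The parity of a position determines which of the two letters of a given color occupies
it. Hence a pair joins equal colors exactly when it joins a letter to its starred
version. Thus our $\NC^2(W^k)$ is the set denoted in \cite{LS} by $\NC^2(W_0^k)$ or
$\NC^2(\widetilde W^k)$, and it carries the same weights.
\end{Remark}

\begin{Theorem}
Assume {\rm (A1)--(A3)} and $d_1>0$. For any labels $u_1,\ldots,u_p$ and any
$k\in\mathbb N$,
$$
m_k=\sum_{\sigma\in\NC^2(W^k)}\;\prod_{E\in\sigma}\wt(E).
$$
\end{Theorem}

\begin{proof}
Let $M(w)$ be the same sum taken over $\NC^2(w)$. Again we check the hypotheses of
Proposition \ref{rec}, and again $M(w)=1$ for $N=0$. The pairs of depth one in any
$\sigma\in\NC^2(w)$ have the form $\{2l_{i-1}+1,2l_i\}$, where
$0=l_0<l_1<\ldots$ ends with $N$. Their color conditions read $c_{l_{i-1}}=c_{l_i}$,
so $M$ vanishes on words that are not closed.

Let $w$ be closed and $N\geq1$. In a noncrossing pair partition of $[2N]$, consider
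the pair containing $1$. The intervals spanned by its nearest inner blocks follow one
another and fill its interior. By parity, this pair and its nearest inner blocks are
therefore
\begin{equation}\label{pairs}
\{1,2s_m\}\quad\text{and}\quad\{2s_1,2s_2-1\},\;\ldots,\;\{2s_{m-1},2s_m-1\}
\end{equation}
for a unique set $V=\{1=s_1<\ldots<s_m\}$. The label conditions on these pairs say
precisely that $V$ is a cut. Their color conditions say precisely that its gaps
$w_1,\ldots,w_m$ are closed, where for $w_m$ we use $c_0=c_N$. The product of their
weights is $r_m(v_1)\,d(V)$.

The points not listed in \eqref{pairs} are the halves of the legs of $w_1,\ldots,w_m$.
Hence choosing $\sigma\in\NC^2(w)$ amounts to choosing a cut $V$ and partitions
$\sigma_i\in\NC^2(w_i)$, whose existence already forces the gaps to be closed. When
$\sigma_i$ is placed in $\sigma$, its depths increase by $2$ if $i<m$ and by $0$ if
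$i=m$, and its numbers $\iota(E)$ do not change. So its weights do not change either,
and \eqref{R} follows.
\end{proof}

\begin{Remark}
The last two proofs decompose $\NC(w)$ and $\NC^2(w)$ in the same way. By induction on
the length, they also give the bijection of \cite[Lemma 4.1]{LS}.
\end{Remark}

\section{Products of independent blocks}

In this section the labels $u_1,\ldots,u_p$ are pairwise distinct. For $j\in[p]$, let
$$
R_j(z)=\sum_{l\geq1}r_{2l}(u_j)z^l,\qquad T_j(z)=\frac{z}{R_j^{-1}(z)},
$$
where $R_j^{-1}$ is the composition inverse. This makes sense if $r_2(u_j)\neq0$.
Otherwise the limit law of $Y(u_j)$ is a point mass, so $R_j=0$, and we set $T_j=0$.
In both cases,
\begin{equation}\label{T}
T_j(R_j(z))=\sum_{l\geq1}r_{2l}(u_j)z^{l-1}.
\end{equation}
Define the numbers $t_i$ by
$$
T(z)=T_1(z)\ldots T_p(z)=\sum_{i\geq0}t_iz^i.
$$

\begin{Remark}
Suppose that all $r_2(u_j)$ are nonzero. Then $T_j$ is the $T$-transform, or reciprocal
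$S$-transform, of the formal distribution $\widetilde\nu_j$ with free cumulants
$r_2(u_j),r_4(u_j),\ldots$. Voiculescu's formula $S_{\mu\boxtimes\nu}=S_\mu S_\nu$,
valid for distributions with nonzero means \cite{V}, shows that $T$ is the series
called $T_{\widetilde\nu}$ in \cite{LS}, where
$\widetilde\nu=\widetilde\nu_1\boxtimes\ldots\boxtimes\widetilde\nu_p$.
\end{Remark}

Put $x_j=e_jy(u_j)e_{j+1}$ and $x_j^*=e_{j+1}y(u_j)e_j$, and define
$a_j,b_j\in e_j\mathcal Ae_j$ by
$$
a_1=e_1,\quad a_{j+1}=x_j^*a_jx_j,\qquad\qquad
b_{p+1}=e_{p+1},\quad b_j=x_jb_{j+1}x_j^*.
$$
Then $a_1b_1$ is the limit of $BB^*$. For $k\geq1$, moving $x_j^*$ around the trace
gives $\varphi((a_{j+1}b_{j+1})^k)=\varphi((a_jb_j)^k)$. Therefore
\begin{equation}\label{g}
g:=d_1\sum_{k\geq1}m_kz^k=\sum_{k\geq1}\varphi((a_jb_j)^k)z^k
\qquad\text{for every } j\in[p+1].
\end{equation}
We shall follow the series
$$
F_j=\sum_{k\geq0}\varphi\big(a_j(b_ja_j)^k\big)z^k
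$$
from $j=1$ to $j=p+1$. Since $a_1=e_1$ and $b_{p+1}=e_{p+1}$, the two ends are known
from \eqref{g}:
\begin{equation}\label{ends}
F_1=g+d_1,\qquad zF_{p+1}=g.
\end{equation}

\begin{Lemma}\label{step}
If $u_1,\ldots,u_p$ are pairwise distinct, then for every $j\in[p]$,
$$
F_{j+1}=(g+d_{j+1})\,T_j(g)\,F_j.
$$
\end{Lemma}

\begin{proof}
Write $y=y(u_j)$, $a=a_j$, $b=b_{j+1}$ and $e=e_{j+1}$. Since the labels are distinct,
$a,b,e\in\mathcal B_{u_j}$. For $h=b$ and for $h=e$, put
$$
H_h=\sum_{k\geq0}\varphi\big(yay\,(byay)^k\,h\big)z^k,\qquad
L_h=\sum_{k\geq0}\varphi\big((byay)^k\,h\big)z^k.
$$
We have $a=e_jae_j$ and $b=ebe$, as well as $a_{j+1}=e\,yay\,e$ and
$b_j=e_j\,yby\,e_j$. Together with traciality and \eqref{g}, this gives
\begin{equation}\label{id}
\begin{gathered}
zH_b=g,\qquad H_e=F_{j+1},\qquad L_e=g+d_{j+1},\\
F_j=\sum_{k\geq0}\varphi\big(a(ybya)^k\big)z^k.
\end{gathered}
\end{equation}

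Apply Lemma \ref{first} to the coefficient of $z^k$ in $H_h$. Here $N=2k+2$ and
$(q_1,\ldots,q_N)=(a,b,a,\ldots,a,h)$. The elements $q_s$ lie in $e_j\mathcal Ae_j$
for odd $s$ and in $e\mathcal Ae$ for even $s$. By \eqref{corner}, a term vanishes
unless each gap begins and ends at places of equal parity. This means that
$s_i\equiv i\pmod 2$ for all $i\leq m+1$. Since $s_{m+1}=N+1$ is odd, $m=2l$ is even.
The gaps are then of three kinds:
$$
\begin{array}{lll}
\text{gaps }1,3,\ldots,2l-1: & a(ybya)^i, & \text{with series } F_j,\\[2pt]
\text{gaps }2,4,\ldots,2l-2: & (byay)^i\,b, & \text{with series } zL_b,\\[2pt]
\text{gap }2l: & (byay)^i\,h, & \text{with series } L_h.
\end{array}
$$
In the last column, $z$ counts the letters $b$ other than the final letter $h$, as it
does in $H_h$. As $k$ varies, every choice of the $2l$ exponents $i\geq0$ occurs
exactly once. Hence
\begin{equation}\label{key}
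H_h=F_j\,L_h\sum_{l\geq1}r_{2l}(u_j)\,(zF_jL_b)^{l-1}.
\end{equation}

Taking $h=b$ and multiplying by $z$, we get $g=R_j(zF_jL_b)$. By \eqref{T}, the sum in
\eqref{key} is therefore $T_j(g)$. Taking now $h=e$ and using \eqref{id}, we obtain the
assertion.
\end{proof}

\begin{Definition}
Following \cite{LS}, for $k,r\in\mathbb N$ we define the {\it generalized multivariate
Fuss-Narayana polynomial}
$$
P_{k,r}(d_1,\ldots,d_{p+1})=\frac1k\sum_{j_1+\ldots+j_{p+1}=kp+r}
\binom{k}{j_1}\ldots\binom{k}{j_{p+1}}d_1^{j_1}\ldots d_{p+1}^{j_{p+1}}
$$
and the polynomial
$$
T_{k,r}(t_0,\ldots,t_{r-1})=\sum_{i_1+\ldots+i_k=r-1}t_{i_1}\ldots t_{i_k},
$$
all summation indices being nonnegative integers.
\end{Definition}

We use the Lagrange formula in the following form \cite[Theorem 5.4.2]{St}: if $g$ and
$\Phi$ are power series with $g=z\Phi(g)$, then
$[z^k]g=\frac1k[\lambda^{k-1}]\Phi(\lambda)^k$ for $k\geq1$. It is usually stated for
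$\Phi(0)\neq0$, but for $\Phi(0)=0$ both sides vanish.

\begin{Theorem}
Assume {\rm (A1)--(A3)} and $d_1>0$, and let $u_1,\ldots,u_p$ be pairwise distinct.
Then
\begin{equation}\label{eq}
g=z\,(g+d_1)\ldots(g+d_{p+1})\,T(g),
\end{equation}
and for every $k\in\mathbb N$,
$$
m_k=d_1^{-1}\sum_{r=1}^kP_{k,r}(d_1,\ldots,d_{p+1})\,T_{k,r}(t_0,\ldots,t_{r-1}).
$$
\end{Theorem}

\begin{proof}
Equation \eqref{eq} follows from \eqref{ends} and Lemma \ref{step}, applied for
$j=1,\ldots,p$. By the Lagrange formula,
$$
d_1m_k=\frac1k\,[\lambda^{k-1}]\,
(\lambda+d_1)^k\ldots(\lambda+d_{p+1})^k\,T(\lambda)^k.
$$
The coefficient of $\lambda^{k-r}$ in $(\lambda+d_1)^k\ldots(\lambda+d_{p+1})^k$ is
$kP_{k,r}$, and the coefficient of $\lambda^{r-1}$ in $T(\lambda)^k$ is $T_{k,r}$.
Summing over $r\in[k]$ completes the proof.
\end{proof}

\section{Examples}

We close by comparing the formulas with two computations in \cite[Section 4]{LS}.
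In both, $p=k=2$, so the colors of $W^2$ are $1,2,3,2,1,2,3,2,1$.

\begin{Example}
Let $u_1=u_2$ and write $r_m=r_m(u_1)$. The partition with blocks $\{1,8\}$,
$\{2,3,4,5\}$, $\{6,7\}$ is adapted, since $c_0=c_8$ and $c_1=c_5=c_7$. Its blocks have
weights $r_2d_2$, $r_4d_3d_2d_1$ and $r_2d_3$. The same successive cuts, read through
\eqref{pairs}, produce the pairs
$$
\{1,16\},\{2,15\};\qquad \{3,10\},\{4,5\},\{6,7\},\{8,9\};\qquad \{11,14\},\{12,13\}.
$$
In each group the first pair has odd depth and carries the cumulant, and the others
carry the dimensions. Both partitions contribute $r_4r_2^2d_1d_2^2d_3^2$.
\end{Example}

\begin{Example}
Let $u_1\neq u_2$, and write $r_m=r_m(u_1)$ and $r'_m=r_m(u_2)$, with $r_2r'_2\neq0$.
By \eqref{T}, $T_1(z)=r_2+(r_4/r_2)z+\ldots$, and similarly for $T_2$. Hence
$T_{2,1}=(r_2r'_2)^2$ and $T_{2,2}=2\big(r_4(r'_2)^2+r_2^2r'_4\big)$. Theorem 5.1 gives
$$
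m_2=(r_2r'_2)^2\,d_2d_3(d_1d_2+d_1d_3+d_2d_3)
+\big(r_4(r'_2)^2+r_2^2r'_4\big)\,d_1d_2^2d_3^2.
$$
The five monomials are the weights of the five partitions in $\NC(W^2)$.
\end{Example}

\end{document}
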